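# Multiple Shooting Trains Chaotic Tanh Networks of Constant Width

Claude

*Autonomous unpublished manuscript*

## — Interpolation with Linearly Many Parameters —

**Abstract.** Multiple shooting has been proposed as a remedy for the ill conditioning of backpropagation. We examine this proposal for tanh networks whose Gaussian weights and biases are initialized in the chaotic phase, where gradients explode. The width is any fixed number above a threshold that depends only on the two variances. For $m$ bounded inputs at normalized mutual distance at least $\kappa$, we prove that at every depth $N\ge C(m+\log(1/\kappa))$, with probability $1-\delta$, a multiple shooting method fits arbitrary scalar labels in $[-1,1]$ in polynomially many real arithmetic operations. The hidden parameters move by at most $e^{-cN}$ and the output layer stays bounded. For fixed input dimension and $\kappa\ge e^{-m}$, this takes $O(m)$ parameters, which is the optimal order for interpolation. We also determine the conditioning of the dynamics at initialization. The inverse that governs single shooting has norm $e^{\Theta(N)}$. Its multiple shooting counterpart has norm at most $\exp(C\min\{N,m+\log(N/\kappa)\})$, and at least $c\exp(c\min\{N,m\})$ once $m$ exceeds a constant multiple of the input dimension. The constants depend on the width, the variances and $\delta$.

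## I. Introduction

Training a feedforward network means steering many trajectories, one per sample, with a single sequence of controls. We study this task when each layer has far fewer parameters than there are samples.

**Main problem.** *Given pairs $(a^\ell,y^\ell)\in\mathbb R^{d_0}\times[-1,1]$, $\ell\in[m]$, and $\varepsilon>0$, find hidden parameters $\theta_j=(W_j,b_j)$, $j\in[N]$, and an output layer $(v,v_0)\in\mathbb R^d\times\mathbb R$ such that*

$$|\langle v,x_N^\ell\rangle+v_0-y^\ell|\le\varepsilon,\qquad \ell\in[m],$$

*where*

$$x_0^\ell=a^\ell,\qquad x_j^\ell=\tanh(W_jx_{j-1}^\ell+b_j)\in\mathbb R^d,\quad j\in[N].\tag{1}$$

Backpropagation eliminates the states through (1), as single shooting does. Multiple shooting [2] and auxiliary variable methods [3], [4] retain them as unknowns. Evens, Latafat, Themelis, Suykens and Patrinos [1] developed this view into an augmented Lagrangian method whose Gauss–Newton (GN) steps are computed by forward dynamic programming (FDP). Their motivation is the hypothesis that multiple shooting avoids the ill conditioning of single shooting and therefore helps training. What they prove is finite termination at an approximate KKT point. This leaves open how much conditioning is gained, and whether the result is a network that fits the data.

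There is partial support for the hypothesis. Multiple shooting improves smoothness in system identification [5], and lifting makes certain degenerate saddles of linear networks strict [6]. Akiyama [7] proves global convergence of block coordinate descent. That result needs linearly independent inputs, so $m\le d_0$, and initial weights with clipped singular values.

Guarantees for backpropagation usually rest on width, either polynomial in $m$ [8] or at least $m$ in one layer [9]. Nearly linear parameter counts are known for two-layer networks on random data [12] and for polynomial activations [11]. For deep networks, Bombari, Amani and Mondelli [10] need about $m\log^8m$ parameters, random inputs, a width polynomial in $m$ and a modified initialization. Constant width and $o(m)$ parameters suffice to memorize class labels [13], [14], but those weights are designed by hand. Every target can be fitted near a sufficiently wide random network [17].

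We work in the chaotic phase identified by Poole et al. [15], who also observed its extreme sensitivity to the weights. Very deep networks in this phase are regarded as untrainable by gradient methods [16]. Multiple shooting can exploit this sensitivity, because its states need not start at a forward pass.

Several ideas are borrowed. Reaching a target through a tiny perturbation of a chaotic orbit is due to Shinbrot, Ott, Grebogi and Yorke [18]. Qualitative controllability of ensembles was brought to deep learning in [19], [20]. Deriving mixing from the motion of pairs of points is a standard method for random maps; see [21]. We also use the determinant potential of [23] and a dimension count in the spirit of [24].

### A. Contributions

All results concern Gaussian initialization in the chaotic phase, a sufficiently large fixed width, and bounded $\kappa$-separated inputs (Assumption 1). They hold with probability $1-\delta$.

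**1)** At depth $N\ge C(m+\log(1/\kappa))$, a multiple shooting method solves the main problem in polynomially many real operations, for all labels (Theorem 1). To our knowledge, no earlier training guarantee from Gaussian initialization combines constant width, arbitrary separated inputs and a linear number of parameters.

**2)** We quantify the hypothesis of [1] at initialization (Theorem 2). Lifting replaces an exponential dependence on the depth by an exponential dependence on the sample size. For fixed input dimension, the latter is unavoidable.

**3)** For fixed input dimension, $CN^2\le m\le\kappa e^{cN}$ and random sign labels, some lifted points have zero loss and exponentially small constraint violation, although no nearby network fits the data (Proposition 1).

The training method uses GN steps and FDP as [1] does, but it is not the augmented Lagrangian method of that paper, and it has no weight decay. We make no claim about generalization, and we prove no lower bound against all single shooting algorithms.

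### B. Organization

Section II gives the lifted formulation and the assumptions. Section III states the training method and its guarantee, and Section IV treats its two subproblems. Section V covers conditioning and the limits of approximate feasibility. Proofs are in the Appendix.

### C. Notation

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and parameter tuples, and spectral for matrices. The coordinate vectors are $e_i$, the Jacobian of $F$ is $\mathrm JF$, and $\dagger$ denotes the pseudoinverse. The variable $Z$ is standard normal. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the width $d$, the parameters $g,\sigma$ below, and the failure probability $\delta\in(0,1)$.

## II. An optimal control reformulation

### A. Vectorized form

Put $n=md$ and $X_j=(x_j^1,\dots,x_j^m)$. Write (1) as $F=0$, where

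$$F_j=X_j-H_j(\theta_j,X_{j-1}),\qquad j\in[N],$$

and $H_j$ applies layer $j$ to every sample. We call $F_j$ the *defect* at layer $j$.

Bars denote the initial parameters and their forward pass, and all Jacobians are evaluated there. With $D_j^\ell=\operatorname{diag}(\operatorname{sech}^2(\bar W_j\bar x_{j-1}^\ell+\bar b_j))$, set

$$A_j=\operatorname{blkdiag}_\ell(D_j^\ell\bar W_j),\qquad B_j(\Delta W,\Delta b)=\big(D_j^\ell(\Delta W\bar x_{j-1}^\ell+\Delta b)\big)_{\ell\in[m]}.$$

Let $\Psi_{t,j}=A_t\cdots A_{j+1}$, with $\Psi_{j,j}=I$. This matrix is block diagonal, with blocks $\Psi_{t,j}^\ell$.

### B. Standing assumption

For $g,\sigma>0$ define

$$Q(q)=\sigma^2+g^2\,\mathbb E\tanh^2(\sqrt qZ),\qquad \chi(q)=g^2\,\mathbb E\operatorname{sech}^4(\sqrt qZ).$$

The map $Q$ is increasing and preserves $[\sigma^2,\sigma^2+g^2]$, and $Q(q)/q$ is strictly decreasing. Hence $Q$ has a unique fixed point $q_\star$, and its iterates converge to $q_\star$ uniformly on this interval.

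**Assumption 1.**

1. *The inputs satisfy $\|a^\ell\|^2\le d_0$ and $\|a^\ell-a^{\ell'}\|^2\ge\kappa^2d_0$ for $\ell\ne\ell'$, where $\kappa\in(0,1]$.*
2. *The initial hidden parameters are independent centered Gaussians. Biases have variance $\sigma^2>0$. Weights have variance $g^2/d_0$ in the first layer and $g^2/d$ afterwards.*
3. *$\chi(q_\star)>1$, and $d\ge d_\star$, where $d_\star=d_\star(g,\sigma)$ is given by Lemma A.1.*

The inequality $\chi(q_\star)>1$ is the definition of the chaotic phase in [15]. For each $\sigma$ it holds when $g$ is large. The width threshold does not depend on $m$, $N$, $d_0$ or $\kappa$.

## III. The outer algorithm

We place one shooting node at a layer $K$. After the node, the weights are fixed and the states are adjusted to fit the labels. This is a separate problem for each sample, and chaos makes the adjustment exponentially small. Before the node, the weights are adjusted to produce the new states. This couples the samples, but it is so small a correction that GN iterations converge.

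> **Algorithm 1** (Multiple shooting for the main problem)
>
> **Require:** node $K$, radius $\rho$, grid size $L$, tolerance $\varepsilon$.
> 1. Compute the forward pass $\bar X_1,\dots,\bar X_K$.
> 2. Obtain node states $\hat X$ and an output layer $(v,v_0)$ from Algorithm 2.
> 3. Run Algorithm 3 with target $\hat X$ for $\lceil C(N+\log(1/\varepsilon))\rceil$ iterations.
>
> **Return** the new $\theta_2,\dots,\theta_K$, the other hidden parameters unchanged, and $(v,v_0)$.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge C(m+\log(1/\kappa))$. There are choices $K=O(m+\log(1/\kappa))$, $L=O(m)$ and $\rho=e^{-c_1N}$, with a constant $c_1>0$, for which the following holds with probability at least $1-\delta$.*

*For every $y\in[-1,1]^m$ and every $\varepsilon\in(0,1)$, Algorithm 1 solves the main problem, with*

$$\|\theta-\bar\theta\|\le e^{-cN},\qquad\|(v,v_0)\|\le C.\tag{2}$$

*It uses $O\big(md_0+mN(N+\log(1/\varepsilon))\big)$ real arithmetic operations and evaluations of $\tanh$. Moreover, every $y\in[-1,1]^m$ is interpolated exactly by a network satisfying (2).*

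**Remark 1** (Optimality). The outputs of a smooth model with fewer than $m$ parameters form a null subset of $\mathbb R^m$. For fixed $d_0$ and $\kappa\ge e^{-m}$, Theorem 1 allows $N=O(m)$ and so attains the smallest possible order of parameters. The cost is then $O(m^3+m^2\log(1/\varepsilon))$.

**Remark 2** (Precision). The error in Theorem 1 is that of the true forward pass. To achieve it, the defects are reduced to $\varepsilon e^{-CN}$, so an implementation would need extended precision. We do not analyze rounding errors.

## IV. The two subproblems

### A. Selecting the states

**Problem 1** (State selection). *Find $(v,v_0)$ and states $\hat x^\ell$ with $\|\hat x^\ell-\bar x_K^\ell\|\le\rho$ such that the initial layers $K+1,\dots,N$, followed by $(v,v_0)$, map each $\hat x^\ell$ to within $\varepsilon/2$ of $y^\ell$.*

Let $s^\ell\in\{\pm1\}$ be the sign of the first coordinate of $\bar x_K^\ell$, and put

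$$p^\ell(\tau)=\bar x_K^\ell-\tau\rho s^\ell e_1,\qquad\tau\in[0,1].$$

For $\rho\le1$ these points lie in $[-1,1]^d$. Let $h^\ell(\tau)$ be the first coordinate of the state reached at layer $N$ from $p^\ell(\tau)$.

> **Algorithm 2** (Search for Problem 1)
>
> 1. Evaluate every $h^\ell$ on the grid $\{1/L,2/L,\dots,1\}$. With extrema in $\tau$ taken over the grid, set
> $$t_-=\max_\ell\min_\tau h^\ell(\tau),\qquad t_+=\min_\ell\max_\tau h^\ell(\tau).$$
> 2. Set $v=2e_1/(t_+-t_-)$ and $v_0=-(t_++t_-)/(t_+-t_-)$.
> 3. For each $\ell$, bisect between the grid minimizer and maximizer of $h^\ell$ until $|v_1h^\ell(\tau)+v_0-y^\ell|\le\varepsilon/2$. Set $\hat x^\ell=p^\ell(\tau)$.

The output layer maps $[t_-,t_+]$ onto $[-1,1]$. The next lemma shows that this interval, which all $m$ samples can reach, has length bounded below.

**Lemma 1.** *Under Assumption 1 there are $c_1>0$ and $L=O(m)$ with the following property. If $\rho=e^{-c_1N}$, $1\le K\le N/2$ and $N\ge C\log(2m/\kappa)$, then $t_+-t_-\ge c$ with probability at least $1-\delta$. On this event $\|(v,v_0)\|\le C$, and Problem 1 has a solution with zero error for every $y\in[-1,1]^m$.*

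### B. Closing the gap by forward dynamic programming

**Problem 2** (Gap closing). *Fix $X_1=\bar X_1$ and $X_K=\hat X$. Find $z=(\theta_2,\dots,\theta_K,X_2,\dots,X_{K-1})$ such that $\hat F(z):=(F_2,\dots,F_K)=0$.*

At the initial value $\bar z$, the only nonzero defect is $\hat X-\bar X_K$. We use GN steps with a frozen Jacobian and the smallest parameter correction. The matrix recursion below is the one in [1], with the dynamics imposed exactly.

> **Algorithm 3** (Gauss–Newton with FDP for Problem 2)
>
> Set $z=\bar z$ and $M_1=0$. Compute $M_j=A_jM_{j-1}A_j^\top+B_jB_j^\top$ for $j=2,\dots,K$, and factorize $M_K$. Repeat:
> 1. [Forward] Set $f=-\hat F(z)$, $\zeta_1=0$ and $\zeta_j=A_j\zeta_{j-1}+f_j$.
> 2. [Backward] Set $\lambda_K=-M_K^{-1}\zeta_K$, $\lambda_{j-1}=A_j^\top\lambda_j$ and $\Delta\theta_j=B_j^\top\lambda_j$.
> 3. [Update] Set $\Delta X_1=0$ and $\Delta X_j=A_j\Delta X_{j-1}+B_j\Delta\theta_j+f_j$. Replace $z$ by $z+\Delta z$.

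Here $M_K=M_{1,K-1}$, where the controllability Gramian of a window of $k$ layers is

$$M_{s,k}=\sum_{j=s+1}^{s+k}\Psi_{s+k,j}B_jB_j^\top\Psi_{s+k,j}^\top.$$

Each layer supplies only $d(d+1)$ controls for $md$ states. Our central estimate is that $O(m)$ layers control all of them, at a cost that is only singly exponential.

**Lemma 2.** *Under Assumption 1, let $s\ge1$, $k\ge Cm$ and $s+k\le N$. With probability at least $1-C\kappa^{-2}e^{-ck}$,*

$$\prod_{j=s+1}^{s+k}(1+\|\bar W_j\|)\le e^{Ck}\qquad\text{and}\qquad M_{s,k}\succeq e^{-Ck}I.\tag{3}$$

**Lemma 3.** *Suppose that $k\ge m$ and that (3) holds for $s=1$, and let $K=k+1$. There is $\Gamma=e^{Ck}\ge1$ such that, whenever $\|\hat X-\bar X_K\|\le1/(4\Gamma^3)$, every iteration of Algorithm 3 reduces $\|\hat F\|$ by at least half. The iterates converge and stay within $2\Gamma\|\hat X-\bar X_K\|$ of $\bar z$.*

## V. Conditioning and approximate feasibility

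### A. Comparison with single shooting

Single shooting removes a defect by changing the states alone, and to first order amplifies it by up to $\|(\mathrm J_XF)^{-1}\|$. Multiple shooting may change the parameters too. Its amplification factor is $\|(\mathrm JF)^\dagger\|$, which also bounds the size of least-squares Lagrange multipliers relative to the cost gradient.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the Jacobians at initialization satisfy:*

1. *$c\,e^{cN}\le\|(\mathrm J_XF)^{-1}\|\le e^{CN}$;*
2. *$\|(\mathrm JF)^\dagger\|\le\exp\big(C\min\{N,\ m+\log(N/\kappa)\}\big)$;*
3. *if $m\ge4d(d_0+1)$, then $\|(\mathrm JF)^\dagger\|\ge c\exp\big(c\min\{N,m\}\big)$.*

**Remark 3** (Batch size). Mini-batches are suggested in [1] as a way to reduce the cost of FDP. Theorem 2 gives another reason to use them. For fixed $d$ and $d_0$, and $\kappa\ge1/N$, the multiple shooting factor is polynomial in $N$ exactly when $m=O(\log N)$. The single shooting factor is exponential already for $m=1$.

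### B. Small defects without a trained network

State selection needs only logarithmic depth, whereas closing the gap needs depth proportional to $m$. When there are many samples, a small constraint violation can therefore be misleading.

**Proposition 1.** *Let Assumption 1 hold, and allow the constants to depend on $d_0$ as well. Let $CN^2\le m\le\kappa e^{cN}$, and let the labels be uniform random signs, independent of each other and of the initialization. There is a constant $C_2$ such that, with probability at least $1-\delta$:*

1. *some lifted point with $\theta=\bar\theta$ and $\|(v,v_0)\|\le C_2$ has zero training error and $\|F\|_\infty\le e^{-cN}$;*
2. *every network with $\|\theta-\bar\theta\|\le1$ and $\|(v,v_0)\|\le C_2$ has mean squared error at least $1/4$.*

## VI. Conclusions

For chaotic Gaussian tanh networks of sufficiently large fixed width, multiple shooting gives a polynomial training guarantee on separated data with a number of parameters of optimal order. It does so by starting from an infeasible choice of states. At initialization, it also replaces the depth by the sample size in the exponent of the conditioning. We have not determined how the constants depend on the width. It also remains open whether class labels can be fitted efficiently when $N\ll m\ll N^2$.

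## Appendix

Let $\mathcal F_t$ be generated by the first $t$ initial layers. For $j\ge2$ put

$$\Lambda_j=2\sqrt d\,\|\bar W_j\|+2\|\bar b_j\|+\log(1+\|\bar W_j^{-1}\|).$$

States lie in $[-1,1]^d$ and $\cosh^2t\le e^{2|t|}$, so

$$\max\{\|A_j\|,\ \|A_j^{-1}\|,\ 1+\|\bar W_j\|\}\le e^{\Lambda_j},\qquad\|B_j\|^2\le m(d+1).\tag{A.1}$$

The norm of a row of $\bar W_j^{-1}$ is the reciprocal of the distance from one column of $\bar W_j$ to the span of the others. Hence $\mathbb P(\|\bar W_j^{-1}\|>t)\le C/t$, and the i.i.d. variables $\Lambda_j$ satisfy $\mathbb Ee^{\Lambda_j/4}<\infty$. The Chernoff and Markov inequalities give

$$\mathbb P\Big(\sum_{j=s+1}^{s+k}\Lambda_j>Ck\Big)\le e^{-k},\qquad\mathbb P\Big(\sum_{j=2}^N\Lambda_j>CN\Big)\le\delta.\tag{A.2}$$

Let $\mathcal X$ be the set of pairs of distinct points of $[-1,1]^d$. Let $\Pi$ be the Markov kernel on $\mathcal X$ that applies the same random layer to both points.

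**Lemma A.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\chi(q_\star)>1$. There is $d_\star(g,\sigma)\ge8$ such that for each $d\ge d_\star$ there are $\gamma,\gamma_1\in(0,1)$ and a function $V$ on $\mathcal X$ with $c\le V(x,x')\|x-x'\|^2\le C$ and:*

1. *$\Pi V\le\gamma V+C$;*
2. *$\mathbb EV(\bar x_t^\ell,\bar x_t^{\ell'})\le C\kappa^{-2}$ for $t\ge1$ and $\ell\ne\ell'$;*
3. *$\mathbb E\|\Psi_{t,1}^\ell e_1\|^{-2}\le C\gamma^t$ for $t\ge1$;*
4. *$\Pi$ has an invariant probability measure $\pi$, and $|\Pi^t\varphi-\pi(\varphi)|\le C\gamma_1^t(1+V)$ for all measurable $\varphi$ with $|\varphi|\le1$.*

*Proof.* For $(x,x')\in\mathcal X$ let $r=\|x-x'\|/\sqrt d$ and $q=\sigma^2+g^2\|x\|^2/d$. The pre-activations of a neuron are $u\sim\mathcal N(0,q)$ and $u'=u+gr\xi$, with $\xi$ standard normal. The correlation between $u$ and $\xi$ is

$$\omega=\frac{g\langle x,x'-x\rangle}{d\,r\sqrt q},\qquad\alpha:=\omega^2\le1-\sigma^2/q.$$

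Put $Y=(\tanh u'-\tanh u)/r$, so that $|Y|\le g|\xi|$. Write $\operatorname{av}$ for the average over the $d$ independent neurons. After one layer,

$$q^+=\sigma^2+g^2\operatorname{av}(\tanh^2u),\qquad\Big(\frac{r^+}r\Big)^2=\operatorname{av}(Y^2),\qquad\alpha^+=\frac{g^2\operatorname{av}(Y\tanh u)^2}{q^+\operatorname{av}(Y^2)}.\tag{A.3}$$

*Negative moments.* We have $|Y|\ge g|\xi|e^{-2|u|-2|u'|}$. By Hölder's inequality with exponents $3/2$ and $3$, $\mathbb E|Y|^{-1/2}$ is bounded in terms of $g$ and $\sigma$. For $d\ge8$, the arithmetic–geometric mean inequality and Jensen's inequality then give

$$\mathbb E(r/r^+)^4\le\big(\mathbb E|Y|^{-4/d}\big)^d\le\big(\mathbb E|Y|^{-1/2}\big)^8\le C(g,\sigma).\tag{A.4}$$

*The limiting dynamics.* As $r\to0$, $Y$ tends to $g\xi\operatorname{sech}^2u$. Let $\tilde\chi(q)=g^2\mathbb E[Z^2\operatorname{sech}^4(\sqrt qZ)]$. Since $Z^2$ increases and $\operatorname{sech}^4(\sqrt qZ)$ decreases in $|Z|$, we have $0<\tilde\chi\le\chi$. Replacing averages by limiting expectations in (A.3) gives, respectively, $Q(q)$,

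$$G(q,\alpha)=(1-\alpha)\chi(q)+\alpha\tilde\chi(q),\qquad S(q,\alpha)=\frac{\alpha g^4\big(\mathbb E[Z\tanh(\sqrt qZ)\operatorname{sech}^2(\sqrt qZ)]\big)^2}{Q(q)\,G(q,\alpha)}.$$

By Cauchy–Schwarz the numerator of $S$ is at most $\alpha(Q-\sigma^2)\tilde\chi$. Since $G\ge\tilde\chi$, we get $S\le\alpha g^2/(g^2+\sigma^2)$. Thus $T=(Q,S)$ is a continuous self-map of $[\sigma^2,\sigma^2+g^2]\times[0,1]$ whose iterates converge uniformly to $(q_\star,0)$.

Put $h=\log G$. As $h(q_\star,0)>0$, there are an integer $J$ and $h_0>0$ with $J^{-1}\sum_{i<J}h\circ T^i\ge h_0$ everywhere. The continuous function $\psi=\sum_{i=0}^{J-1}\big(1-\frac{i+1}J\big)h\circ T^i$ satisfies

$$h+\psi\circ T-\psi=J^{-1}\sum_{i<J}h\circ T^i\ge h_0.$$

Define $V=r^{-2}e^{-\psi(q,\alpha)}$ and $\gamma=e^{-h_0/2}$.

*Proof of 1.* Consider any sequence of pairs with $d\to\infty$, $r\to0$ and $(q,\omega)$ convergent. The averages in (A.3) have variances $O(1/d)$, and their means converge by dominated convergence. Hence $V^+/V$ converges in probability to $\exp(-h+\psi-\psi\circ T)\le e^{-h_0}$, evaluated at the limit. By (A.4) the ratios are bounded in $L^2$, so their expectations converge too. By compactness, there are $d_\star$ and $r_0>0$ such that $\Pi V\le\gamma V$ whenever $d\ge d_\star$ and $r\le r_0$. For $r>r_0$, (A.4) gives $\Pi V\le C$.

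*Proof of 2 and 3.* Iterating item 1 gives $\Pi^tV\le\gamma^tV+C$. Estimate (A.4) also applies to the first layer, with $r=\|a^\ell-a^{\ell'}\|/\sqrt{d_0}\ge\kappa$. This proves item 2. For item 3, condition on $\mathcal F_1$ and take $x=\bar x_1^\ell$ and $x'=x+\tau e_1$. Multiply the bound on $\Pi^{t-1}V$ by $\tau^2$, let $\tau\to0$, and apply Fatou's lemma.

*Proof of 4.* By [22, Theorem 1.2], item 4 follows from item 1 if, for a sufficiently large $R$, the measures $\Pi((x,x'),\cdot)$ with $V(x,x')\le R$ all dominate one nonzero measure. On such a sublevel set $r$ is bounded below. The covariance matrix of $(u,u')$ has bounded entries and determinant $qg^2r^2(1-\alpha)\ge\sigma^2g^2r^2$. The joint density of all $2d$ pre-activations is therefore uniformly bounded below on $[-1,1]^{2d}$. Applying $\tanh$ gives the required measure. ∎

The next lemma is a Remez-type inequality, proved by the classical interpolation argument.

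**Lemma A.2.** *Let $u_1,\dots,u_m\in[-U,U]$ be distinct, let $c_1,\dots,c_m\in\mathbb R$, and put $\phi(b)=\sum_ic_i\tanh(u_i+b)$. There is $C_U$, depending only on $U$, such that for each $\ell$*

$$|\phi(b)|\ge\eta:=C_U^{-m}|c_\ell|\prod_{i\ne\ell}|u_i-u_\ell|$$

*on a subset of $[0,1]$ of measure at least $1/2$.*

*Proof.* Assume $c_\ell\ne0$. With $w=e^{2b}$ and $p_i=e^{-2u_i}$, we have $\tanh(u_i+b)=(w-p_i)/(w+p_i)$. So $P(w)=\phi(b)\prod_i(w+p_i)$ is a polynomial of degree at most $m$, and

$$|P(-p_\ell)|=2|c_\ell|p_\ell\prod_{i\ne\ell}|p_i-p_\ell|\ge(2e^{-2U})^m|c_\ell|\prod_{i\ne\ell}|u_i-u_\ell|.$$

Suppose that $\{b\in[0,1]:|\phi(b)|\le\eta\}$ has measure greater than $1/2$. Greedy selection then gives $m+1$ points in this set with consecutive gaps at least $1/(2m)$. Their images $w_0<\dots<w_m$ satisfy $|w_i-w_j|\ge|i-j|/m$. With $R=e^2+e^{2U}$ we have $|P(w_i)|\le\eta R^m$ and $|w_i+p_\ell|\le R$. Lagrange interpolation yields

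$$|P(-p_\ell)|\le\eta R^{2m}\sum_{i=0}^m\frac{m^m}{i!(m-i)!}\le\eta(2eR^2)^m.$$

For $C_U=2e^{2U+1}R^2$ the two bounds are contradictory. ∎

### Proof of Lemma 1

Take $c_1=\frac18\log(1/\gamma_1)$. Choose $\eta>0$ such that $\pi(|x_1-x_1'|\le2\eta)\le\delta/24$, where the subscript denotes the first coordinate. This is possible because $\pi=\pi\Pi$ gives no mass to $\{x_1=x_1'\}$. Take $L=\lceil C_1m\rceil$, with $C_1$ large in terms of $\eta$ and $\delta$.

By Lemma A.1.2, the states $\bar x_K^\ell$ are at mutual distance at least $3\rho$, except with probability $Cm^2\kappa^{-2}\rho^2\le\delta/3$. Condition on $\mathcal F_K$ and suppose that they are. The $mL$ trial points are then at mutual distance at least $\rho/L$.

Let $\nu_\ell$ be the empirical distribution of the $L$ grid values of $h^\ell$. Let $\pi_1$ be the law of $(x_1,x_1')$ under $\pi$. Apply Lemma A.1.4 to every pair of distinct trial points. Coinciding pairs have weight at most $1/L$. Hence, for every Borel set $E\subset\mathbb R^2$ and all $\ell,\ell'$,

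$$\big|\mathbb E(\nu_\ell\otimes\nu_{\ell'})(E)-\pi_1(E)\big|\le\frac1L+C\gamma_1^{N/2}\frac{L^2}{\rho^2}\le\frac2L.\tag{A.5}$$

The last step uses $\gamma_1^{N/2}\rho^{-2}=\gamma_1^{N/4}$ and $N\ge C\log(2m)$.

First take $E=\{(t,t'):|t-t'|\le2\eta\}$. By Markov's inequality, $(\nu_1\otimes\nu_1)(E)<1/4$ except with probability $\delta/3$. In that case every closed interval of length $2\eta$ has $\nu_1$-mass less than $1/2$.

Next take $E=I\times I$ with $I=(-\infty,i\eta]$ and $i\in\mathbb Z$. Expanding the square in (A.5) gives $\mathbb E(\nu_\ell(I)-\nu_1(I))^2\le8/L$. Only $i\eta\in[-1,1]$ matters. By Chebyshev's inequality, all these differences are less than $1/4$ in absolute value, except with probability $128m(2/\eta+1)/L\le\delta/3$.

Let $i$ be the smallest integer with $\nu_1((-\infty,i\eta])\ge1/4$. Then

$$\nu_1\big((-\infty,(i+1)\eta]\big)<1/4+1/2.$$

Consequently every $\nu_\ell$ gives positive mass to both $(-\infty,i\eta]$ and $((i+1)\eta,\infty)$. This shows $t_+-t_-\ge\eta$ and hence $\|(v,v_0)\|\le4/\eta$. Each $h^\ell$ is continuous, so it attains every value in $[t_-,t_+]$. ∎

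### Proof of Lemma 2

The first bound in (3) follows from (A.1) and (A.2). For the second, we draw one control direction from each layer and show that these directions eventually leave no small eigenvalue.

*Step 1: each sample is often well separated from the others.* Define

$$\mathcal V_t^\ell=1+\frac1m\sum_{\ell'\ne\ell}V(\bar x_t^\ell,\bar x_t^{\ell'}).$$

Lemma A.1 gives $\mathbb E[\mathcal V_{t+1}^\ell\mid\mathcal F_t]\le\gamma\mathcal V_t^\ell+C_0$ with $C_0\ge1$, and $\mathbb E\mathcal V_s^\ell\le C\kappa^{-2}$. Call $\ell$ *good at time $t$* if $\mathcal V_t^\ell\le2C_0/(1-\gamma)$.

The conditional expectation is at most $(1+C_0)\mathcal V_t^\ell$ at good times, and at most $\frac{1+\gamma}2\mathcal V_t^\ell$ at other times. Dividing $\mathcal V_t^\ell$ by the product of these factors over the times $s,\dots,t-1$ gives a supermartingale. If fewer than $c_0k$ of the times $s,\dots,s+k-2$ are good, with $c_0$ a small constant, then the full product is at most $e^{-ck}$. Since $\mathcal V^\ell\ge1$, this has probability at most $C\kappa^{-2}e^{-ck}$. Take a union bound over $\ell$ and use $m\le k$. Outside an event of probability $C\kappa^{-2}e^{-ck}$, every sample is good at no fewer than $c_0k$ of these times.

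*Step 2: the directions.* Let $\epsilon>0$ be a deterministic number, to be fixed in Step 4. Starting from $G_s=0$, we define $\mathcal F_t$-measurable vectors $\xi_t\in\mathbb R^n$ and set $G_t=G_{t-1}+\xi_t\xi_t^\top$ for $t=s+1,\dots,s+k-1$.

Call $t$ *active* if there are a unit vector $w=(w^1,\dots,w^m)$ and a sample $\ell$ such that

$$w^\top G_{t-1}w\le\epsilon,\qquad\|w^\ell\|^2\ge1/m,\qquad\ell\text{ is good at time }t-1.$$

If $t$ is not active, put $\xi_t=0$. Otherwise choose such a pair $\mathcal F_{t-1}$-measurably, and put

$$\beta=\Psi_{t-1,s}^{-\top}w,\qquad\tilde\beta^{\ell'}=\bar W_t^{-\top}\beta^{\ell'},\qquad u^{\ell'}=\bar W_t\bar x_{t-1}^{\ell'}.$$

Let $i$ index a coordinate of $\tilde\beta^\ell$ of largest absolute value, and let $i'$ be the smallest index different from $i$. Define

$$\xi_t=\Psi_{t,s}^{-1}\big(\bar x_{t,i'}^{\ell'}\,e_i\big)_{\ell'\in[m]}.$$

The parameter change $\Delta\theta=(\bar W_{t+1}e_ie_{i'}^\top,0)$ has norm at most $\|\bar W_{t+1}\|$ and satisfies $B_{t+1}\Delta\theta=\Psi_{t+1,s}\xi_t$. Therefore

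$$M_{s,k}\succeq\Big(\max_{s<j\le s+k}\|\bar W_j\|\Big)^{-2}\,\Psi_{s+k,s}\,G_{s+k-1}\,\Psi_{s+k,s}^\top.\tag{A.6}$$

*Step 3: active steps succeed with constant probability.* Fix an active $t$ and condition on $\mathcal F_{t-1}$. Since $\Psi_{t,s}^{-1}=\Psi_{t-1,s}^{-1}A_t^{-1}$,

$$\langle w,\xi_t\rangle=\sum_{\ell'}\tilde\beta_i^{\ell'}\cosh^2(u_i^{\ell'}+\bar b_{t,i})\,\tanh(u_{i'}^{\ell'}+\bar b_{t,i'}).\tag{A.7}$$

For each neuron $j$, the difference $u_j^\ell-u_j^{\ell'}$ is centered Gaussian with standard deviation $g\|\bar x_{t-1}^\ell-\bar x_{t-1}^{\ell'}\|/\sqrt d$. As $\ell$ is good, Jensen's inequality gives

$$\mathbb E\sum_{j=1}^d\sum_{\ell'\ne\ell}\log^+\frac1{|u_j^\ell-u_j^{\ell'}|}\le Cm+Cm\log\mathcal V_{t-1}^\ell\le Cm.$$

Thus, with probability at least $1/2$, both $\|\bar W_t\|\le C$ and $\prod_{\ell'\ne\ell}|u_j^\ell-u_j^{\ell'}|\ge e^{-Cm}$ for every $j$.

On this event, condition also on $\bar W_t$ and $\bar b_{t,i}$. The coefficients of the $\tanh$ terms in (A.7) are then fixed, and the one with index $\ell$ has absolute value at least $c\|\beta^\ell\|$. The bias $\bar b_{t,i'}$ is still Gaussian, with density bounded below on $[0,1]$. By Lemma A.2,

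$$|\langle w,\xi_t\rangle|\ge e^{-Cm}\|\beta^\ell\|\tag{A.8}$$

has probability at least a constant $p>0$ given $\mathcal F_{t-1}$. None of these constants depends on $\epsilon$.

Call an active step *successful* if (A.8) holds. The process $2^{-\#\text{successful}}(1-p/2)^{-\#\text{active}}$ is a supermartingale. So the probability of at least $c_0k$ active steps with fewer than $2n$ successes is at most $4^n(1-p/2)^{c_0k}$. This is at most $e^{-ck}$ when $k\ge Cm$.

*Step 4: the determinant.* Exclude the exceptional events of Steps 1 and 3 and the first event in (A.2). All $\Psi_{t,s}$ in the window and their inverses then have norm at most $e^{Ck}$. Block diagonality gives $\|\beta^\ell\|\ge m^{-1/2}e^{-Ck}$. Hence there is a deterministic $\Theta=e^{Ck}$, independent of $\epsilon$, such that $\sum_t\|\xi_t\|^2\le\Theta$, and $\langle w,\xi_t\rangle^2\ge1/\Theta$ at every success. Fix $\epsilon=1/(8\Theta^3)$.

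The determinant $\det(I+G_t/\epsilon)$ is nondecreasing in $t$. By Cauchy–Schwarz, a success multiplies it by

$$1+\xi_t^\top(G_{t-1}+\epsilon I)^{-1}\xi_t\ge1+\frac{\langle w,\xi_t\rangle^2}{2\epsilon}\ge1+4\Theta^2.$$

Its final value is at most $(1+8\Theta^4)^n<(1+4\Theta^2)^{2n}$. There are thus fewer than $2n$ successes, and therefore fewer than $c_0k$ active steps.

Suppose that a unit vector $w$ satisfied $w^\top G_{s+k-1}w\le\epsilon$, and let $\ell$ index its largest block. Since $G_t$ is nondecreasing, $t$ would be active whenever $\ell$ is good at time $t-1$. Step 1 would then give at least $c_0k$ active steps, a contradiction. So $G_{s+k-1}\succeq\epsilon I$, and (A.6) completes the proof. ∎

### Proof of Lemma 3

Induction on $j$ shows that $\Delta X_j=\zeta_j+M_j\lambda_j$ in Algorithm 3. In particular $\Delta X_K=0$. The linear map $\mathcal R:f\mapsto\Delta z$ is therefore a right inverse of $\mathrm J\hat F(\bar z)$. By (3), the bounds $\|A_j\|\le\|\bar W_j\|$ and $\|B_j\|^2\le m(d+1)$, and $m\le k$, we have $\|\mathcal R\|\le e^{Ck}$.

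On the unit ball around $\bar z$, each scalar component of $F_j$ has Hessian of norm at most $C(1+\|\bar W_j\|)^2$. Thus $\mathrm J\hat F$ is $e^{Ck}$-Lipschitz there. Let $\Gamma=e^{Ck}$ bound both this constant and $\|\mathcal R\|$.

If $z$ and $z^+=z-\mathcal R\hat F(z)$ lie within $1/(2\Gamma^2)$ of $\bar z$, then

$$\|\hat F(z^+)\|=\Big\|\int_0^1\big[\mathrm J\hat F(z+\tau(z^+-z))-\mathrm J\hat F(\bar z)\big](z^+-z)\,d\tau\Big\|\le\tfrac12\|\hat F(z)\|.$$

By induction, the total length of the steps never exceeds $2\Gamma\|\hat F(\bar z)\|\le1/(2\Gamma^2)$. All iterates therefore stay in this ball and converge. ∎

### Proof of Theorem 1

Take $k=\lceil C(m+\log(1/\kappa))\rceil$ large enough that Lemma 2, with $s=1$, fails with probability at most $\delta/3$. Put $K=k+1$, and let $N$ be at least a sufficiently large multiple of $k$. Apply Lemma 1 and the second bound in (A.2), each with $\delta/3$. None of these three events depends on $y$ or $\varepsilon$.

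Algorithm 2 returns states with $\|\hat X-\bar X_K\|\le\sqrt m\,e^{-c_1N}$. Since $\Gamma=e^{Ck}$, our choice of $N$ makes this at most $1/(4\Gamma^3)$, and makes $2\Gamma\sqrt m\,e^{-c_1N}\le e^{-c_1N/2}$. Lemmas 1 and 3 give (2).

After $i$ iterations, $\|\hat F\|\le2^{-i}$. Each layer $j\ge2$ of the new network is $e^{\Lambda_j}$-Lipschitz. The true outputs therefore differ from those obtained from $\hat X$ by at most $e^{CN}2^{-i}$. For $i=\lceil C(N+\log(1/\varepsilon))\rceil$ this is at most $\varepsilon/2$, which solves the main problem. Taking zero-error states from Lemma 1 and letting $i\to\infty$ gives an exact interpolant.

For the cost, the first layer takes $O(md_0)$ operations and the grid search takes $O(m^2N)$. Each $h^\ell$ is $e^{CN}$-Lipschitz, so each of the $m$ bisections takes $O(N+\log(1/\varepsilon))$ passes of cost $O(N)$. Because $A_j$ is block diagonal and $B_j$ has $O(1)$ columns, forming and factorizing $M_K$ costs $O(km^2+m^3)$. Each GN iteration costs $O(km+m^2)$. The stated total follows from $m\le k\le N$. ∎

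### Proof of Theorem 2

We prove each bound with failure probability at most $\delta/4$.

*Item 1.* The matrix $(\mathrm J_XF)^{-1}$ is block lower triangular with blocks $\Psi_{t,j}$. The upper bound follows from (A.1) and (A.2). The lower bound follows from Lemma A.1.3 with $t=N$ and Markov's inequality.

*Item 2.* The pseudoinverse has the smallest norm among right inverses, so item 1 gives the bound $e^{CN}$. Let $k=\lceil C(m+\log(N/\kappa))\rceil$. We may assume $k<N$. By Lemma 2 and a union bound, (3) holds for every $s\in[N-k]$.

We solve $\mathrm JF\,\Delta z=f$ for $f$ supported in one block $j$. Set $\Delta X_j=f_j$, and set $\Delta\theta_j$ and all earlier variables to zero.

- If $j+k\le N$, apply the recursions of Algorithm 3 to layers $j+1,\dots,j+k$, with defect $A_{j+1}f_j$ in the first of them. This gives $\Delta X_{j+k}=0$, and all later variables can be zero.
- If $j+k>N$, set $\Delta X_t=\Psi_{t,j}f_j$ for $t>j$ and change no parameters. These layers lie in the last window.

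In both cases $\|\Delta z\|\le e^{Ck}\|f_j\|$. Summing over $j$ gives a right inverse of norm at most $\sqrt Ne^{Ck}\le e^{(C+1)k}$.

*Item 3.* Let $t=\min\{N,\,1+\lfloor m/(5d(d+1))\rfloor\}$. The first $t$ layers have at most $m/4+m/5<m/2$ parameters. By Lemma A.1.3, each sample violates $\|\Psi_{t,1}^\ell\|\ge c\gamma^{-t/2}$ with probability at most $\delta/8$. By Markov's inequality, at least $m/2$ samples satisfy it with probability at least $1-\delta/4$. For these samples choose unit vectors $w^\ell$ with $\|(\Psi_{t,1}^\ell)^\top w^\ell\|\ge c\gamma^{-t/2}$.

Let $\lambda_t$ have blocks $\alpha_\ell w^\ell$ on these samples and zero blocks elsewhere. Put $\lambda_j=\Psi_{t,j}^\top\lambda_t$ for $j<t$ and $\lambda_j=0$ for $j>t$. The conditions $B_j^\top\lambda_j=0$, $j\le t$, are fewer than $m/2$ homogeneous linear equations in $\alpha$. They therefore have a solution with $\|\alpha\|=1$.

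For this solution the only nonzero block of $(\mathrm JF)^\top\lambda$ is $\lambda_t$, which has norm one. On the other hand, $\|\lambda\|\ge\|\lambda_1\|\ge c\gamma^{-t/2}$. Since $\mathrm JF$ has full row rank, $\|(\mathrm JF)^\dagger\|\ge c\gamma^{-t/2}$. Finally, $t\ge c\min\{N,m\}$. ∎

### Proof of Proposition 1

For small $c$ and large $C$, the assumed range of $m$ implies the depth condition of Lemma 1. Apply that lemma with $K=1$ and $\delta/3$, and let $C_2$ be its bound on the output layer. Replace $\bar X_1$ by zero-error states $\hat X$ and propagate them through the remaining layers. The only defect is in the first layer, and its entries are at most $e^{-c_1N}$. This proves item 1.

For item 2, condition on an initialization with $\sum_j\Lambda_j\le CN$, which has probability at least $1-\delta/3$. The parameter set in question has dimension $O(N)$, and each output is $e^{CN}$-Lipschitz on it. Hence a set of at most $e^{CN^2}$ networks, chosen independently of the labels, approximates every network in it to within $0.05$ on all inputs.

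For a fixed network, each label has nonpositive product with the output with probability at least $1/2$, independently across samples. By Hoeffding's inequality, this happens for at least $m/3$ samples, except with probability $e^{-m/18}$. When $m\ge CN^2$ with $C$ large, a union bound covers the whole approximating set, except with probability $\delta/3$. Every network in the parameter set then has mean squared error at least $(0.95)^2/3>1/4$. ∎
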